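# Buyers without commitment: optimal bidding against retrained reserve prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online sellers keep refitting each bidder's reserve price to her past bids. The known optimal responses assume that the bidder commits to one strategy forever. We solve the game without commitment, for bounded i.i.d. values and independent i.i.d. competition. The best long-run utility over all adaptive strategies is the maximum of an explicit function of one variable, and a simple strategy attains it. The formula holds for every value distribution when the seller keeps all her data. It also holds for long sliding windows, batches and exponential forgetting, under a density condition that covers all regular distributions with nonincreasing density. Commitment can cost the bidder almost half of her utility. Under the density condition, we construct approximate Nash equilibria that resist all adaptive deviations. In the symmetric ones, the seller earns strictly less than in a second price auction with no reserve.

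## Introduction

A revenue-maximizing auction depends on the value distributions of the buyers [13]. An advertising platform only observes bids, so it commonly gives each bidder the reserve price that would have been optimal for her past bids. Each bid then also serves as training data for future prices.

One line of work protects the seller from the resulting manipulation. It relies on impatient buyers [6, 15], on pricing a bidder from her competitors' data [7], or on each bidder controlling few of the samples [8].

A second line takes the side of a patient bidder. Tang and Zeng [2] and Nedelec et al. [3] let her commit to a bid distribution, to which the seller responds. With symmetric bidders and regular bid distributions, the equilibrium revenue is that of a second price auction with no reserve. With unrestricted bid distributions, a symmetric equilibrium typically does not exist [2, Th. 6.5]. Calauzènes et al. [1] add an exploration stage and sampling errors to this model, and it remains the basis of recent design work [5].

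The justification given for commitment in [1] is that sellers retrain regularly, which should force a bidder to keep her bid distribution fixed. That paper leaves open the game in which both sides keep changing their behavior. A batch version is formulated in [4], which optimizes fixed strategies numerically. There is also a general theory of playing against no-regret learners [9, 10, 11, 12], but it does not determine what can be obtained against a seller who simply retrains.

We answer three questions.

1. What is the most that a bidder can earn against a retraining seller, and how?
2. Does retraining really force her to commit? If not, what does?
3. How is the welfare shared when all the bidders are free to change their strategies?

## 1 Framework and contributions

There are $T$ auctions. Values, bids and reserves lie in $[0,1]$. The bidder's values $v_t$ are i.i.d. with distribution $F$. We write $v_t=v(q_t)$, where $q_t$ is uniform on $[0,1]$ and $v(\cdot)$ is nonincreasing, and we set
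$$D(p)=\mathbb P(v_t\ge p),\quad V(q)=\int_0^q v(x)\,dx,\quad C(p)=\mathbb E(v_t-p)^+,\quad R^*=\max_p\, pD(p).$$
The distribution is *regular* if $q\mapsto qv(q)$ is concave.

In round $t$ the seller sets a reserve $r_t$. The bidder sees $v_t$, $r_t$ and the whole past, and bids $b_t$. The competing bid $y_t$ has distribution $G$ and is independent of all of these. She wins if $b_t\ge\max(r_t,y_t)$, and then pays $\max(r_t,y_t)$. Her *utility* is her expected surplus per round. Her strategy may be randomized, time-dependent and adaptive.

**Retraining rules.** A rule is given by deterministic weights $w_{t,s}\ge0$ for $s<t$. In a *trained* round, $\sum_sw_{t,s}=1$ and the reserve is an empirical monopoly price:
$$r_t\in\arg\max_p\ p\sum_{s<t}w_{t,s}\mathbf 1\{b_s\ge p\}.$$
All submitted bids count as data, and ties between prices are broken arbitrarily. In an *untrained* round, $w_t=0$ and $r_t$ is any function of the past. Let
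$$\nu=\frac{\#\{\text{untrained rounds}\}}T+\frac1T\sum_t\|w_t\|_2 .$$
We consider two families of rules as $T\to\infty$.

- **Full memory.** The seller refits on all past bids with equal weights, at fixed dates, waiting at most $\Delta=o(T)$ rounds for each fit. Here $\nu\le(\Delta+2\sqrt T)/T$.
- **Finite memory.** The weights satisfy
$$\kappa:=\frac1T\sum_s\Big(1-\sum_tw_{t,s}\Big)^++\frac1T\sum_t\|w_t\|_2\longrightarrow0 .$$
Here $\nu\le\kappa$. Examples are a sliding window of $W$ bids, the previous batch of $W$ bids, and exponential forgetting at rate $1/W$, whenever $W\to\infty$ and $W/T\to0$.

Some of our results require that the density has no sharp peak.

**Assumption A.** $F$ has support $[0,a]$ and a continuous positive density $f$ on $(0,a)$, and
$$\sup_{0<x<a} x^2f(x)\ \cdot\sup_{0<p<R^*}\frac{f(p)}{D(p)}\ \le\ 4 .$$

**Lemma 1.** *Let $F$ be regular, with support $[0,a]$ and a continuous positive density on $(0,a)$. Then Assumption A holds if $x^2f(x)\le4R^*$ for all $x$. In particular, it holds if $f$ is nonincreasing.*

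Section 2 computes the value of the dynamic game and compares it with commitment. Section 3 treats several strategic bidders. Section 4 varies the seller's design, and shows that a no-regret seller does hold the bidder to her commitment value. All proofs are in the appendices.

## 2 Understanding the best response without commitment

In a trained round, the empirical revenue of $r_t$ is at most $r_t$, and it is at least the empirical revenue of any other price. Hence
$$p\sum_sw_{t,s}\mathbf 1\{b_s\ge p\}\le r_t\qquad\text{for all }p.\tag{1}$$
A bidder who wants a reserve $r$ can therefore bid $y$ or more at most a fraction $r/y$ of the time. This suggests the definitions
$$S(y,r)=\max\{V(q)-yq:\ 0\le q\le1,\ yq\le r\},\qquad u(y,r)=\min\{C(r),S(y,r)\},$$
$$U(r)=\mathbb E_{Y\sim G}\,u(Y,r),\qquad U^*=\max_{0\le r\le1}U(r).\tag{2}$$
Here $S(y,r)$ is her best surplus at price $y$ when she may spend at most $r$ per round.

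Under commitment, she can use this whole allowance only if all her bids clear the reserve. She then buys items that she does not want. Without commitment she can avoid them. An empirical monopoly price is one of the past bids, so a new record-low bid loses, yet it supports almost the same price in later rounds.

**Definition 1 (Undercutting).** For $r\in(0,1]$ and $\epsilon\in(0,1)$, the strategy $\sigma(r,\epsilon)$ bids
$$b_t=\begin{cases}\max\big\{r,\ \min\{v_t,\ (1-\epsilon)r/q_t\}\big\}&\text{if }v_t\ge r,\\[2pt] \ell_t:=r\big(1-\tfrac\epsilon2\cdot\tfrac t{t+1}\big)&\text{if }v_t<r.\end{cases}$$

The equal-revenue cap in the first line comes from [2, Th. 6.4] and [3], and the use of a margin against sampling noise from [1]. The decreasing losing bids $\ell_t$ are the new ingredient. Our main theorem says that nothing does better in the long run, including cycles, reactions to the current reserve and end-of-game deviations.

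**Theorem 1 (Value of the dynamic game).** *Let $G$ be arbitrary and let $r^\circ$ maximize $U$.*

*(a) For every $F$ and every retraining rule with $\nu<1$, the strategy $\sigma(\max(r^\circ,\epsilon),\epsilon)$ with $\epsilon=\nu^{1/3}$ has utility at least $U^*-18\nu^{1/3}$.*

*(b) For every $F$ and every full-memory rule, every strategy has utility at most $U^*+2/\sqrt T+\Delta/T$.*

*(c) If $F$ satisfies Assumption A, then for every finite-memory rule, every strategy has utility at most $U^*+\kappa$.*

The proof is in Appendix A. Under Assumption A, the limit is the same for all the rules in both families. The optimal strategy never looks at the reserves, and it depends on the rule only through $\epsilon$.

Let $U^{\rm com}$ be the *commitment value*. It is the supremum of the utility over all fixed, possibly randomized, maps from values to bids, when the reserve is the bidder's preferred monopoly price of her bid distribution. It is an upper bound on the exploitation-stage utility of the strategies in [1, 2, 3].

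**Theorem 2 (Retraining does not force commitment).** *We always have $U^{\rm com}\le U^*$. The inequality is strict if $F$ and $G$ have positive densities on $(0,1)$. Over all $F$ and $G$, the ratio $U^*/U^{\rm com}$ exceeds any given number smaller than $2$ for some pair.*

The proof is in Appendix B. The gap is large for a bidder who is rarely interested and sometimes faces no competition.

## 3 Welfare sharing when all the buyers are strategic

There are now $K\ge2$ bidders with independent values. Each reserve is fitted to that bidder's own bids, by a common rule from either family. We use the two standard formats [14]:

- In the *lazy* auction, a bidder's competing bid is the highest rival bid.
- In the *eager* auction, it is the highest rival bid that clears its own reserve, or $0$ if there is none.

A profile is a *$\delta$-equilibrium* if no bidder can gain more than $\delta$ by switching to any adaptive strategy.

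### 3.1 Symmetric bidders

To state a converse, we describe long-run behavior in the eager auction by a *symmetric steady state* $(r,q_0,e)$. All reserves equal $r>0$. A bidder clears her reserve exactly when $q\le q_0$, and she then bids $e(q)\ge r$. The function $e$ is strictly decreasing and satisfies $qe(q)\le r$, as (1) requires. The state is *stable* if each bidder's utility is at least the value $U^*$ against the competition that the state generates. By Theorem 1(a), every other state admits a profitable deviation against that competition.

Let $X$ be the highest of $K-1$ values. Let $v_{(1)}\ge v_{(2)}$ be the two highest of $K$ values.

**Theorem 3.** *Suppose all the bidders have the same distribution $F$, satisfying Assumption A. The equation*
$$\mathbb E\big(XD(X)-r\big)^+=rD(r)F(r)^{K-1}\tag{3}$$
*has a root in $(0,R^*)$, which is unique if $F$ is regular. For any such root $r$:*

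*(a) The profile in which everyone plays $\sigma(r,\sqrt\nu)$ is an $o(1)$-equilibrium of both the lazy and the eager auction.*

*(b) Its revenue and welfare per round converge to*
$$\mathbb E\big[v_{(2)}\mathbf 1\{v_{(2)}\ge r\}\big]\qquad\text{and}\qquad\mathbb E\big[v_{(1)}\mathbf 1\{v_{(1)}\ge r\}\big].$$
*Both are strictly smaller than in a second price auction with no reserve.*

*Conversely, every stable symmetric steady state of the eager auction has this revenue and welfare, for some root of (3) in $(0,R^*)$.*

The proof is in Appendix C. The revenue equivalence found under commitment in [1, 2] thus becomes a strict loss. On average, the seller forfeits exactly the second price payments that fall below $r$.

**Numerical application.** For two bidders with uniform values on $[0,1]$, equation (3) reads $(1-4r)^{3/2}=6r^2(1-r)$, so $r\approx0.178$.

| Behavior against learned reserves | Revenue | Utility per bidder |
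|---|---|---|
| Truthful bidding | 0.417 | 0.083 |
| Thresholding equilibrium with commitment [1, 2] | 0.333 | 0.167 |
| Equilibrium of Theorem 3 | 0.306 | 0.179 |

**Remark.** We do not describe all equilibria of the repeated game, which may include collusive ones. The lazy auction also has further simple equilibria, because a losing bid $\ell_t$ acts as a price floor for the rivals. Any common $r\ge R^*$ is sustainable there, and it yields the outcome of a second price auction with reserve $r$ (Appendix C.2).

### 3.2 Heterogeneous bidders

The construction does not need symmetry, so it allows a dominant buyer.

**Theorem 4.** *Consider the eager auction, with distributions $F_1,\dots,F_K$ that each satisfy Assumption A. For every $\delta>0$ there are $r_1,\dots,r_K>0$ such that the strategies $\sigma(r_i,\sqrt\nu)$ form a $(\delta+o(1))$-equilibrium. Its limiting welfare is at least $\frac12\mathbb E\max_iv_i$.*

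## 4 Robustness to the seller's design

### 4.1 Robustness to an exploration stage

As in [1], let the first $\alpha T$ rounds use exogenous i.i.d. reserves, with $\alpha<1$. Afterwards the seller retrains on a sliding window or on batches, with $1\ll W\ll T$. The $O(W)$ rounds whose reserves use exploration bids can be counted as untrained, so Theorem 1 applies to the second stage.

Under Assumption A, the limiting value is therefore $\alpha U_{\rm expl}+(1-\alpha)U^*$, where $U_{\rm expl}$ is the truthful utility during exploration. The bidder is truthful first and undercuts afterwards, whatever $\alpha$ is. The phase transition in $\alpha$ found in [1] does not occur against these sellers.

### 4.2 A seller who does enforce commitment

Let $P_t(p)=\max(p,y_t)\mathbf 1\{b_t\ge\max(p,y_t)\}$ be the bidder's payment at reserve $p$. In the lazy auction, this is the only part of the round's revenue that her reserve affects.

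**Theorem 5.** *Let $F$ and $G$ be arbitrary. Suppose the seller chooses reserves by any algorithm that guarantees $\mathbb E\sum_tP_t(r_t)\ge\mathbb E\sum_tP_t(p)-\mathrm{Reg}$ for every $p$. Then every strategy has utility at most $U^{\rm com}+\mathrm{Reg}/T$.*

In general games, a learner with no external regret can be exploited beyond the commitment value, and the standard remedy is no swap regret [10]. For reserve prices, external regret is enough. The proof, in Appendix D, uses the thresholding idea of [2, 3] to turn any adaptive strategy into a fixed one.

### 4.3 Robustness to a change of mechanism

Suppose now that the seller refits a Myerson auction on each batch of $W$ bids, with $1\ll W\ll T$. A bid receives the empirical ironed virtual value of the largest sample not exceeding it, and loses if there is no such sample. It wins if this virtual value exceeds $y_t\sim G$, which now stands for the positive part of the rivals' best virtual value. The price is the smallest winning bid.

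Under commitment, the bidder obtains at most the first price utility $\mathbb E\sup_{x\ge0}(v-x)^+G(x)$ [2, Section 5].

**Proposition 1.** *Against this seller, for every $F$ and $G$, the bidder can obtain $\frac12\mathbb E\,C(Y)-o(1)$. This exceeds the first price utility by an arbitrarily large factor for suitable $F$ and $G$.*

The proof is in Appendix D. We do not determine the exact value of this game.

## 5 Conclusion

Retraining does not make bidders commit. It lets them support a low reserve with losing bids, and Theorem 1 identifies exactly what this is worth. When symmetric bidders all respond in this way, the seller earns less than she would with no reserve. Against fixed competition, a no-regret algorithm removes the bidder's gain over commitment. The value against finite-memory sellers without Assumption A remains open, as does the case of correlated values.

## References

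[1] C. Calauzènes, T. Nedelec, V. Perchet, N. El Karoui. Robust Stackelberg buyers in repeated auctions. arXiv:1905.13031, 2019.

[2] P. Tang, Y. Zeng. How to manipulate truthful prior-dependent mechanisms? arXiv:1606.02409, 2016.

[3] T. Nedelec, M. Abeille, C. Calauzènes, B. Heymann, V. Perchet, N. El Karoui. Thresholding at the monopoly price: an agnostic way to improve bidding strategies in revenue-maximizing auctions. arXiv:1808.06979, 2018.

[4] T. Nedelec, J. Baudet, V. Perchet, N. El Karoui. Adversarial learning in revenue-maximizing auctions. AAMAS, 2021.

[5] X. Deng, Y. Guan, N. Li, Z. Wang, J. Zhang. Ex-ante truthful distribution-reporting mechanisms. arXiv:2507.04030, 2025.

[6] K. Amin, A. Rostamizadeh, U. Syed. Learning prices for repeated auctions with strategic buyers. NeurIPS, 2013.

[7] Y. Kanoria, H. Nazerzadeh. Dynamic reserve prices for repeated auctions: learning from bids. WINE, 2014.

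[8] X. Deng, R. Lavi, T. Lin, Q. Qi, W. Wang, X. Yan. A game-theoretic analysis of the empirical revenue maximization algorithm with endogenous sampling. NeurIPS, 2020.

[9] M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.

[10] Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS, 2019.

[11] A. Rubinstein, J. Zhao. Strategizing against no-regret learners in first-price auctions. arXiv:2402.08637, 2024.

[12] J. Zhao. From no-regret to strategically robust learning in repeated auctions. arXiv:2601.03853, 2026.

[13] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[14] R. Paes Leme, M. Pál, S. Vassilvitskii. A field guide to personalized reserve prices. arXiv:1602.07720, 2016.

[15] S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.

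[16] D. Fudenberg, J. Tirole. *Game Theory*. MIT Press, 1991.

## Appendix A. Proofs of Lemma 1 and Theorem 1

### A.1 Technical lemmas

**Lemma 2.** *For every $F$:*

*(i) $S$ is nonincreasing in $y$, and nondecreasing and concave in $r$. It equals $C(y)$ when $r\ge\min(y,R^*)$. Hence $u(y,r)=C(r)$ for $y\le r$, and $u(y,r)=S(y,r)$ for $y\ge r$.*

*(ii) $S(y,(1-\epsilon)r)\ge(1-\epsilon)S(y,r)$ and $S((1-\epsilon)y,r)\le S(y,r)+\epsilon$. The function $U$ is continuous, and $U(r')\ge U(r)-(r'-r)$ for $r'\ge r$.*

*(iii) For $y>0$, let $\pi=\pi(y,r)$ be $\max\{y,v(r/y)\}$ if $r<y$, and $y$ otherwise. Then $\pi$ is nonincreasing in $r$, and for all numbers $v,b\in[0,1]$,*
$$(v-y)^+\mathbf 1\{b\ge y\}\le S(y,r)+\big[(v-\pi)^+-C(\pi)\big]+(\pi-y)\Big(\mathbf 1\{b\ge y\}-\frac ry\Big).\tag{4}$$

*Proof.* The function $V$ is concave and $C(p)=\max_q\{V(q)-pq\}$, with maximizer $D(p)$. Since $yD(y)\le\min(y,R^*)$, part (i) follows.

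For the first two claims in (ii), replace a feasible $q$ by $(1-\epsilon)q$ and use $V((1-\epsilon)q)\ge(1-\epsilon)V(q)\ge V(q)-\epsilon$. Continuity of $U$ follows by dominated convergence. The last claim holds because $C$ is 1-Lipschitz and $S$ is nondecreasing in $r$.

For (iii), we first check that $S(y,r)=C(\pi)+(\pi-y)r/y$. If $\pi>y$, then $q=r/y$ attains both $S(y,r)$ and $C(\pi)$. If $\pi=y$, then some unconstrained maximizer is feasible and $S(y,r)=C(y)$. So (4) reduces to $(v-y)^+\mathbf 1\{b\ge y\}\le(v-\pi)^++(\pi-y)\mathbf 1\{b\ge y\}$, which holds because $\pi\ge y$. ∎

**Lemma 3.** *Under Assumption A, for each $y$, both $S(y,r)$ and $u(y,r)$ are concave functions of the variable $-C(r)$, for $r\in[0,a]$. So is $U(r)$.*

*Proof.* For $y=0$, $S$ is constant. For $y>0$, we have $\partial_rS=(v(r/y)-y)/y>0$ on $(0,yD(y))$, and $\partial_rS=0$ beyond this interval. Since $-C'=D$, it suffices to show that $\partial_rS/D(r)$ is nonincreasing on $(0,yD(y))$.

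With $x=v(r/y)$, its logarithmic derivative is
$$-\frac1{f(x)\,y(x-y)}+\frac{f(r)}{D(r)}.$$
This is nonpositive by Assumption A, because $y(x-y)\le x^2/4$ and $r<R^*$. In the variable $-C(r)$, the function $u$ is then the minimum of a linear function and a concave one. ∎

*Proof of Lemma 1.* Let $p^*$ be a monopoly price and $q^*=D(p^*)$. Take $0<p<R^*\le p^*$ and $q=D(p)\ge q^*$. The concave revenue curve has slope $\psi=p-D(p)/f(p)\le0$ at $q$. Hence
$$R^*\le qp+\psi\,(q^*-q)\le q(p-\psi)\le D(p)/f(p).$$
The second supremum in Assumption A is thus at most $1/R^*$. If $f$ is nonincreasing, then $R^*\ge\frac x2D(\frac x2)\ge x^2f(x)/4$. ∎

### A.2 Proof of Theorem 1(a)

Suppose the bidder plays $\sigma(r,\epsilon)$. Call round $t$ *good* if it is trained and
$$d_t:=\sup_{x\in[0,1]}\Big|\sum_sw_{t,s}\mathbf 1\{q_s\le x\}-x\Big|<\frac{\epsilon r}2 .$$
This event depends only on her past quantiles. Symmetrization, followed by Doob's inequality along the sorted sample, gives $\mathbb E\,d_t\le4\|w_t\|_2$. By Markov's inequality, the expected fraction of rounds that are not good is at most $8\nu/(\epsilon r)$.

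**In a good round, $\ell_t<r_t\le r$.** A bid of at least $p>r$ requires $q_s\le(1-\epsilon)r/p$. So every price $p>r$ has empirical revenue at most $(1-\epsilon)r+d_t<(1-\epsilon/2)r$. The price $(1-\epsilon/2)r$ is below all the bids, so it earns exactly $(1-\epsilon/2)r$. Hence $r_t\le r$.

Moreover, $r_t$ equals a past bid, since otherwise a slightly higher price would earn more. All past bids exceed $\ell_t$, so $r_t>\ell_t$.

**Utility.** In a good round she loses whenever $v_t<r$, and she never pays more than her value. Given $y_t=y$, there are two cases.

- If $y<r$, she wins whenever $v_t\ge r$ and pays at most $r$. Her expected surplus is at least $C(r)$.
- If $y\ge r$, she wins whenever $v_t>y$ and $q_t<(1-\epsilon)r/y$, and she pays $y$. Her expected surplus is at least $S(y,(1-\epsilon)r)$.

In both cases she obtains at least $(1-\epsilon)u(y,r)$, however ties with $y$ are resolved. In any other round she loses at most $1$. Her utility is therefore at least
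$$(1-\epsilon)U(r)-\frac{16\nu}{\epsilon r}.$$
Take $\epsilon=\nu^{1/3}$ and $r=\max(r^\circ,\epsilon)$. Lemma 2(ii) gives $U(r)\ge U^*-\epsilon$, and the claim follows. ∎

### A.3 Proof of Theorem 1(b)

Fix any strategy and put
$$Z(y)=\sum_t\big(v_t-\max(r_t,y)\big)^+\mathbf 1\{b_t\ge y\}.$$
Since $y_t$ is independent of $(v_t,r_t,b_t)$, for any rule on ties,
$$\text{utility}\le\frac1T\int\mathbb E\,Z(y)\,dG(y).\tag{5}$$
We bound the right-hand side of (5), here and in A.4.

**Step 1: the lowest future reserve.** Let $0=\tau_0<\tau_1<\dots<\tau_m=T$ be the refitting dates, with $0$ and $T$ added. Their gaps are at most $\Delta$. For $j\ge1$, let $p_j$ be the monopoly price selected from $b_1,\dots,b_{\tau_j}$, choosing any monopoly price for $j=m$. Define
$$c_t=\min\{p_j:\tau_j\ge t\}\quad\text{for }1\le t\le T,\qquad c_t=0\quad\text{for }t\le0.$$
This sequence is nondecreasing, and $r_t\ge c_{t-\Delta}$.

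Call $t\ge1$ a *breakpoint* if $t=T$ or $c_t<c_{t+1}$. At a breakpoint, $c_t$ is a monopoly price of $b_1,\dots,b_t$. Let $M_t=\max_p\,p\cdot\#\{s\le t:b_s\ge p\}$. If $t$ is a breakpoint and $t'$ is the previous one (or $0$), then
$$M_t=c_t\cdot\#\{s\le t:b_s\ge c_t\}\le M_{t'}+c_t\,(t-t').$$
Since $c$ is constant on $(t',t]$, induction gives $M_t\le\sum_{s\le t}c_s$. Consequently, for every $y>0$ and every breakpoint $t$,
$$\sum_{s\le t}\Big(\mathbf 1\{b_s\ge y\}-\frac{c_s}y\Big)\le0.\tag{6}$$

**Step 2: a pathwise bound.** Fix $y$. Let $\theta$ be the last round with $c_t<y$, or $0$ if there is none. Set $x_t=\pi(y,c_t)$ for $t\le\theta$, and $x_t=c_t$ for $t>\theta$.

For $t\le\theta$, apply (4) with $r=c_t$, noting that $S(y,c_t)=u(y,c_t)$. The coefficients $x_t-y$ are nonnegative and nonincreasing, and they change only at breakpoints. If $\theta>0$, it is itself a breakpoint. So the sum over $t\le\theta$ of the last terms of (4) is a nonnegative combination of the sums (6), and is at most $0$.

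For $t>\theta$, we have $u(y,c_t)=C(c_t)$ and
$$(v_t-r_t)^+\le(v_t-c_t)^++(c_t-c_{t-\Delta}).$$
The differences $c_t-c_{t-\Delta}$ sum to at most $\Delta$. Altogether,
$$Z(y)\le\sum_tu(y,c_t)+\Delta+\sum_t\big[(v_t-x_t)^+-C(x_t)\big].\tag{7}$$

**Step 3: the noise term.** The sequence $x_t$ depends on the future, so the last sum is not a martingale. However, $x_t$ is nonincreasing up to $\theta$ and nondecreasing after $\theta$. Hence $\{t:x_t\le z\}$ is an interval for every $z$.

Put $\xi_t(z)=\mathbf 1\{v_t>z\}-\mathbb P(v_t>z)$. The last sum in (7) equals
$$\int_0^1\sum_{t:\,x_t\le z}\xi_t(z)\,dz\ \le\ 2\int_0^1\max_{k\le T}\Big|\sum_{t\le k}\xi_t(z)\Big|\,dz .$$
By Doob's inequality, its expectation is at most $2\sqrt T$.

Finally, $c_t$ does not depend on the integration variable $y$, and $\int u(y,c_t)\,dG(y)=U(c_t)\le U^*$. Substituting (7) into (5) proves the claim. ∎

### A.4 Proof of Theorem 1(c)

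Define $\rho\in[0,a]$ by $C(\rho)=\frac1T\sum_t\mathbb E\,C(r_t)$. Since $v_t$ is independent of $r_t$,
$$\frac1T\,\mathbb E\,Z(y)\le C(\rho)\qquad\text{for all }y.\tag{8}$$

Now let $y>0$ and $g_s=(v_s-y)^+\mathbf 1\{b_s\ge y\}\in[0,1]$. Then
$$Z(y)\le\sum_sg_s\le\sum_s\Big(1-\sum_tw_{t,s}\Big)^++\sum_t\sum_sw_{t,s}g_s .$$
For a trained round $t$, apply (4) with $r=r_t$ to each $g_s$, and average with the weights $w_{t,s}$. By (1), the last term averages to at most $0$. This gives
$$\sum_sw_{t,s}g_s\le S(y,r_t)+\int_0^1\Big|\sum_sw_{t,s}\xi_s(z)\Big|\,dz .$$
The same inequality is trivial for an untrained round. The integral has expectation at most $\|w_t\|_2/2$. Therefore
$$\frac1T\,\mathbb E\,Z(y)\le\kappa+\frac1T\sum_t\mathbb E\,S(y,r_t)\le\kappa+S(y,\rho).\tag{9}$$
The last step is Jensen's inequality with Lemma 3. Reserves above $a$ can be replaced by $a$, which changes neither $C$ nor $S$.

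Combining (8) and (9) gives $\mathbb E\,Z(y)/T\le u(y,\rho)+\kappa$. For $y=0$, this follows from (8) alone. By (5), the utility is at most $U(\rho)+\kappa$. ∎

## Appendix B. Proof of Theorem 2

Consider a fixed strategy with monopoly price $p$. Let $q=\mathbb P(b\ge p)$ and $R=pq$. Against $y\le p$, she wins with probability $q$ and pays $p$. Against $y>p$, she wins with probability at most $R/y$. Her utility is thus at most
$$\Psi(p,q)=G(p)\big(V(q)-pq\big)+\int_{y>p}S(y,pq)\,dG(y).$$
For $y\le p$, we have both $V(q)-pq\le C(p)\le C(R)$ and $V(q)-pq\le S(y,R)$. Hence $\Psi(p,q)\le U(R)\le U^*$.

**Strictness.** Assume positive densities. Then $\Psi$ is continuous on $[0,1]^2$, so it suffices to show $\Psi<U^*$ at each point.

If $R=0$, then $\Psi=0<U^*$. If $R>0$, the event $\{y\le R\}$ has positive probability, and on it $V(q)-pq<C(R)=u(y,R)$. Indeed, $q<1$ gives $C(p)<C(R)$, while $q=1$ gives $\mathbb E(v-R)<\mathbb E(v-R)^+$.

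**The factor 2.** Take $\eta,\lambda\in(0,1)$. Let the value be $1$ with probability $\eta$ and $0$ otherwise. Let the competing bid be $\lambda$ with probability $\lambda$ and $0$ otherwise.

If $p\ge\lambda$, then $\Psi\le(1-\lambda)\eta$. If $p<\lambda$, then
$$\Psi\le(1-\lambda)(\eta-R)+\lambda\cdot\frac R\lambda(1-\lambda)=(1-\lambda)\eta .$$
On the other hand, $U(\eta\lambda)=(1-\lambda)\eta\,(1+\lambda-\eta\lambda)$. Let $\eta\to0$ and $\lambda\to1$. ∎

## Appendix C. Proofs of the results of Section 3

### C.1 Reduction to one parameter per bidder

For $r_1,\dots,r_K>0$, put
$$e_j=\min\{v_j,r_j/q_j\}\,\mathbf 1\{v_j\ge r_j\},\qquad Y_i=\max_{j\ne i}e_j .$$
Let $U_i$ be the function (2) for $F_i$ and the law of $Y_i$. Under Assumption A, the only possible atom of $Y_i$ is at $0$. Dominated differentiation gives, for $\rho\in(0,1)$,
$$U_i'(\rho)=\mathbb E\Big[\Big(\frac{v_i(\rho/Y_i)}{Y_i}-1\Big)^+\mathbf 1\{Y_i>\rho\}\Big]-D_i(\rho)\,\mathbb P(Y_i<\rho).\tag{10}$$

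**Lemma 4.** *Suppose each $F_i$ satisfies Assumption A and $U_i(r_i)\ge\max U_i-\delta$ for all $i$. Then the strategies $\sigma(r_i,\sqrt\nu)$ form a $(\delta+o(1))$-equilibrium of the eager auction. Revenue and welfare converge to those of one eager auction with reserves $r_i$ and bids $e_i$. If all the $r_i$ are equal, the same conclusions hold for the lazy auction.*

*Proof.* Put $\epsilon=\sqrt\nu$. By A.2, all but an expected fraction $O(\sqrt\nu)$ of the rounds are good for every bidder who follows the profile. This does not depend on what the other bidders do.

In such a round, bidder $j$ clears her reserve exactly when $v_j\ge r_j$, and her bid is then a fixed function of $q_j$ lying in $[(1-\epsilon)e_j,e_j]$. So the eager competition of bidder $i$ agrees with a sequence $y^\epsilon_t\in[(1-\epsilon)Y_{i,t},Y_{i,t}]$ that depends only on the rivals' current values. The lazy competition is at least as large.

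The summands of $Z(y)$ are nonincreasing in $y$. In both formats, any deviation therefore earns at most the right-hand side of (5) for the i.i.d. competition $y_t^\epsilon$, plus $o(1)$. By A.3, A.4 and Lemma 2(ii), this is at most $\max U_i+o(1)$.

By A.2, following the profile earns at least $U_i(r_i)-o(1)$ in the eager auction. In good rounds the reserves are within $\epsilon$ of the $r_i$, and ties among positive $e_i$ have probability zero. So the outcomes converge.

If all the $r_i$ equal $r$, the losing bids $\ell_t$ are below every clearing bid and every reserve in good rounds. The two formats then have the same outcome. ∎

### C.2 Proof of Theorem 3

**Roots of (3).** At $r=0$ only the left side of (3) is positive. On $[R^*,a)$ only the right side is positive. So there is a root in $(0,R^*)$, and every root in $(0,a)$ lies there. If $F$ is regular, $rD(r)$ is nondecreasing on $(0,R^*)$. The right side is then strictly increasing and the left side is nonincreasing, so the root is unique.

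**Part (a).** Let all the rivals use $r\in(0,a)$, and put $Q=D(X)$. Then $Y=0$ if $X<r$, and $Y=\min(X,r/Q)$ otherwise.

We evaluate the integrand of (10) at $\rho=r$. If $XQ>r$, then $Y=r/Q$ and the integrand equals $XQ/r-1$. If $X\ge r$ and $XQ\le r$, then $Y=X$ and $v(r/Y)\le Y$, so it vanishes. Hence
$$rU'(r)=\mathbb E\big(XD(X)-r\big)^+-rD(r)F(r)^{K-1}.$$
By Lemma 3, and since $D(r)>0$, the point $r$ maximizes $U$ if and only if (3) holds. Lemma 4 with $\delta=0$ gives (a).

**Part (b).** In the limit, the highest value wins whenever it is at least $r$. This gives the welfare.

Given $X<r$, a bidder's expected payment is $rD(r)$. Given $X\ge r$, she wins with probability $Q$ and pays $Y$, so her expected payment is $\min(XD(X),r)$. By (3), her total expected payment is
$$\mathbb E\big(XD(X)-r\big)^++\mathbb E\big[\min(XD(X),r)\mathbf 1\{X\ge r\}\big]=\mathbb E\big[XD(X)\mathbf 1\{X\ge r\}\big].$$
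Summing over the $K$ bidders gives $\mathbb E[v_{(2)}\mathbf 1\{v_{(2)}\ge r\}]$. Both losses are strict because $r>0$ and $f>0$ near $0$.

**Converse.** Let $(r,q_0,e)$ be stable, and let $Q$ be the smallest rival quantile. Given $Q$, a bidder's expected surplus is
$$V(Q)-Qe(Q)\le S(e(Q),r)\ \text{ if }Q\le q_0,\qquad V(q_0)-rq_0\le C(r)\ \text{ if }Q>q_0 .$$
So her utility is at most $U(r)\le U^*$. Stability forces $r$ to maximize $U$, and forces equality above almost surely.

Since $V$ is strictly concave, the first equality gives $Q=\min\{D(e(Q)),r/e(Q)\}$. Equivalently, $e(Q)=\min\{v(Q),r/Q\}$ for almost every $Q\le q_0$. As $e\ge r$, we get $q_0\le D(r)<1$. The second case thus has positive probability, which gives $q_0=D(r)$.

If $r\ge a$, nobody clears the reserve and $U(0)>0=U(r)$, a contradiction. So $r<a$, and the computation in part (a) shows that $r$ solves (3). ∎

**The additional lazy equilibria.** Let everyone play $\sigma(r,\epsilon)$ with $r\ge R^*$ and $\epsilon=\sqrt\nu$. Since $r/q\ge v(q)$, the lazy competition lies between $(1-\epsilon)\max(r,X)$ and $\max(r,X)$. No strategy can then earn more than $\mathbb E\,C(\max(r,X))+\epsilon$. By A.2 and Lemma 2(i), following the profile earns this amount up to $o(1)$.

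### C.3 Proof of Theorem 4

**Existence.** We may assume $\delta<\min_iR_i^*$. Consider the game with actions $r_i\in[\delta,R_i^*]$ and payoffs $U_i(r_i)$. The payoffs are jointly continuous by dominated convergence. Each is quasi-concave in the player's own action by Lemma 3.

A game with compact convex action sets and such payoffs has a pure equilibrium, by the Debreu–Glicksberg–Fan theorem [16, Th. 1.2]. By Lemma 2, $U_i$ is nonincreasing beyond $R_i^*$, and $U_i(\rho)\le U_i(\delta)+\delta$ for $\rho\le\delta$. So Lemma 4 applies.

**Welfare.** No winning bid exceeds its value. The welfare loss is therefore at most
$$\sum_i\mathbb E\big[(v_i-Y_i)^+\mathbf 1\{i\text{ loses}\}\big].$$
Fix $i$, drop the index, and put $\gamma=\mathbb P(Y<r)$.

- On $\{Y<r\}$ she loses only if $v<r$. This contributes at most $\gamma r$.
- On $\{Y>r\}$ the conditional contribution is $S(Y,R^*)-S(Y,r)$. By concavity, this is at most $(R^*-r)\,\partial_rS(Y,r)$. If $r<R^*$, then $U'(r)\le0$, and (10) bounds the total contribution by $\gamma(R^*-r)$. If $r=R^*$, it is zero.

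Her term is thus at most $\gamma R^*$. Her monopoly price is at least $R^*\ge r$, so $R^*\le\mathbb E[v\mathbf 1\{v\ge r\}]$. She wins whenever $Y<r\le v$, so $\gamma R^*$ is at most her contribution to the welfare. Summing over the bidders, the loss is at most the welfare. ∎

## Appendix D. Proofs of the results of Section 4

*Proof of Theorem 5.* Let $n(p)=\frac1T\sum_t\mathbb P(b_t\ge p)$. Let $p^*$ maximize $pn(p)$, with maximum $R$, taking $p^*=0$ if $R=0$.

The bidder wins only when $b_t\ge y_t$. By concavity of $V$, the value that she receives per round is at most $\int V(n(y))\,dG(y)$. The regret bound at $p^*$ shows that her payment per round is at least $\Pi-\mathrm{Reg}/T$, where
$$\Pi=R\,G(p^*)+\int_{y>p^*}y\,n(y)\,dG(y).$$

Define $\tilde n(p)=\min(1,R/p)$ for $0<p\le p^*$, and $\tilde n=n$ elsewhere. This is the tail function of a bid distribution. It satisfies $\tilde n\ge n$, and $R$ is one of its monopoly prices.

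Let the bidder commit to this distribution, with bids nondecreasing in her value and reserve $R$. All her bids clear the reserve. Against $y$ she receives value $V(\tilde n(y))\ge V(n(y))$. Her expected payment is $R$ if $y\le p^*$, and $yn(y)$ otherwise. Hence
$$U^{\rm com}\ge\int V(n(y))\,dG(y)-\Pi,$$
which proves the claim. ∎

*Proof of Proposition 1.* Fix an integer $J$, and take $W\ge2^J$. In odd batches, the bidder submits the bid $j/J$ exactly $2^{J-j}$ times for each $j=1,\dots,J$, and otherwise bids $0$. She loses at most $2^J$ in such a batch.

The empirical virtual value of $j/J$ is then
$$\frac jJ-\frac1J\cdot\frac{2^{J-j}-1}{2^{J-j}}\ \in\ \Big(\frac{j-1}J,\frac jJ\Big],$$
and that of $0$ is negative. These numbers increase with the bid, so there is no ironing.

In even batches she bids truthfully. She can win at a price of at most $y_t+2/J$ whenever this number is at most $1$. So she earns at least $\mathbb E\,C(Y)-2/J$ per round. Let $J\to\infty$ with $2^J=o(W)$.

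For the comparison, take $v\equiv1$ and $G(y)=\min\{1,c/(1-y)\}$ with $0<c<1$. The first price utility is $c$, whereas $\mathbb E\,C(Y)=\int_0^1G(y)\,dy=c\,(1+\ln(1/c))$. Let $c\to0$. ∎
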